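# An Elementary Convergence Proof for a Hierarchical Pose-Inertial Observer Under Sharp Rate and Bias Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short convergence proof for Lopez's hierarchical observer, which estimates pose, linear velocity, and IMU biases from pose and inertial measurements. The proof uses one energy identity for each level of the hierarchy and needs no observability or contraction theory. The original claim is false without restrictions, and we prove it in corrected form. For the unit-quaternion observer with scalar gains and at most polynomially growing acceleration, all estimates converge exponentially if the angular rate and the initial gyroscope bias error lie below explicit thresholds. Every other initial error is arbitrary, and the gains can make both thresholds as large as desired. Closed-form counterexamples show that neither threshold can be improved.

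## I. INTRODUCTION

A robot that obtains its pose from a camera or LiDAR must usually combine that pose with IMU data before using it for feedback. Lopez [1] proposed an inexpensive observer for this task, a version of which is used in LiDAR-inertial odometry [2]. It has two levels: a quaternion observer for orientation and gyroscope bias drives a linear observer for position, velocity, and accelerometer bias. The main result of [1] (Theorems 1 and 4, combined in Corollary 2) asserts that all five estimates converge.

The difficulty in proving such a result is that the accelerometer bias rotates with the body, which makes the translation error dynamics time-varying. The argument in [1] passes through uniform observability, a time-varying canonical form, Finsler's theorem, a contraction metric, and a cascade property of contracting systems. Related guarantees are known for other observers. Sign-switched quaternion observers with bias estimation are studied in [3], [4], and smooth complementary filters in [5]. Global convergence has been obtained with hybrid resets [6], [7] or with estimates that leave the rotation group [8], [9]. The closest of these is the work of Shanbhag and Chang [9]. It treats the same measurements with different observers, whose gains come from matrix inequalities involving an angular rate bound or from a Riccati equation.

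Our contribution is a direct proof for the observer of [1]. The key observation is that its time-varying gain terms almost entirely cancel. Up to decaying terms, the position error satisfies

$$\dddot p_e+(k_3I_3-W)\,\ddot p_e+k_2\,\dot p_e+k_1\,p_e=0, \tag{1}$$

where $W(t)$ is skew-symmetric. The classical energy function for third-order equations [10], [11] then applies. For unit-quaternion estimates, scalar gains $c_i,k_i>0$, and at most polynomially growing acceleration, we obtain exponential convergence whenever

$$\|\beta(0)\|<2c_1,\qquad \sup_t\|\omega(t)\|<\omega_\star\triangleq\frac{k_2k_3-k_1}{\sqrt{k_1k_3}}. \tag{2}$$

Here $\beta$ is the gyroscope bias error and $\omega$ is the angular velocity.

These hypotheses are absent from [1]. We do not prove the unrestricted statement because it is false: Section IV shows that convergence can fail when either inequality in (2) becomes an equality. The quaternion equation printed in [1] also contains a term that moves the estimate off the unit sphere. We project this term out in the main text. The Appendix retains it and proves convergence with $\|\beta(0)\|^2+5c_2\le c_1^2$ in place of the first inequality.

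*Notation:* The Euclidean norm and its operator norm are written $\|\cdot\|$, and $[a]_\times b=a\times b$. A signal *decays exponentially* if it is $O(e^{-\lambda t})$ for some $\lambda>0$. The positive constants $c,C,\lambda$ may depend on the trajectory and may change from line to line.

## II. PROBLEM FORMULATION & BACKGROUND

Let $p,v\in\mathbb R^3$ be the position and velocity of a rigid body, $q\in\mathbb S^3$ its orientation, and $R=R(q)$. The pose $(p,q)$ is measured. The IMU reports $a_m=a+{}^ab$ and $\omega_m=\omega+{}^gb$, where the biases ${}^ab,{}^gb$ are constant. With gravity $g$, the kinematics are

$$\dot p=v,\qquad \dot v=Ra-g,\qquad \dot q=\tfrac12\,q\otimes(0,\omega). \tag{3}$$

Throughout, $\omega$ is continuously differentiable with $\bar\omega\triangleq\sup_t\|\omega\|<\infty$, and $a$ is continuous with at most polynomial growth. No bound on $\dot\omega$ is assumed.

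Define

$$q_e=(\eta,\varepsilon)\triangleq\hat q^*\otimes q,\qquad \beta\triangleq{}^gb-{}^g\hat b,\qquad \hat\omega\triangleq\omega_m-{}^g\hat b=\omega+\beta,$$

and let $s=\operatorname{sgn}\eta$ with $\operatorname{sgn}0=1$. (With $\operatorname{sgn}0=0$, a half-turn error could persist even when $\beta=0$.) The orientation observer is

$$\dot{\hat q}=\tfrac12\,\hat q\otimes(0,\ \hat\omega+2c_1s\,\varepsilon),\qquad {}^g\dot{\hat b}=-c_2\,\eta\,\varepsilon, \tag{4}$$

with $\hat q(0)\in\mathbb S^3$. Equation (3a) of [1] has the further radial term $c_1(1-|\eta|)\hat q$, although the analysis there treats $\hat q$ as a unit quaternion. Equation (4) is its projection onto the sphere, that is, the continuous-time limit of renormalizing after each integration step.

Let $\hat R=R(\hat q)$, $\hat\Omega=[\hat\omega]_\times$, and $p_e=p-\hat p$. The translation observer is

$$\begin{aligned}
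\dot{\hat p}&=\hat v+k_3p_e,\\
\dot{\hat v}&=\hat R(a_m-{}^a\hat b)-g+(k_2I_3+k_3\hat R\hat\Omega\hat R^\top)p_e,\\
{}^a\dot{\hat b}&=-\big[k_1I_3+k_2\hat\Omega+k_3(\hat\Omega^2-\dot{\hat\Omega})\big]\hat R^\top p_e.
\end{aligned} \tag{5}$$

This is equation (16) of [1] with $K_i=k_iI_3$. The statements in [1] speak of diagonal gains, but the gains constructed in its proof have this scalar form, and these are the ones we treat.

A *solution* is locally absolutely continuous on $[0,\infty)$. Differential equations and inequalities are understood almost everywhere.

We need two elementary tools. The first is Barbalat's lemma: a uniformly continuous function that is integrable on $[0,\infty)$ tends to zero [12, Lemma 8.2]. The second is the standard device of adding a small cross term to an energy, used for attitude observers in [6], [8].

**Lemma 1.** *Let $z(t)=(y(t),w(t))$ be locally absolutely continuous. Let $E,G$ be quadratic forms in $z$, with $E$ positive definite. Suppose that for large $t$*

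$$\dot E\le-c\|y\|^2+\Delta,\qquad \dot G\le-c\|w\|^2+C\|y\|^2+\Delta,$$

*where $\Delta$ stands for any term bounded by $Ce^{-\lambda t}(1+\|z\|^2)$. Then $z$ decays exponentially.*

*Proof.* For small $\mu>0$, the form $F=E+\mu G$ is positive definite and satisfies $\dot F\le-2\kappa F+Ce^{-\lambda t}(1+F)$ for some $\kappa\in(0,\lambda)$. Eventually $\dot F\le-\kappa F+Ce^{-\lambda t}$, so $e^{\kappa t}F$ is bounded. ∎

## III. CONVERGENCE OF THE HIERARCHICAL OBSERVER

### A. Overview

Both levels are handled in the same way. An energy identity gives dissipation in all variables but one, a cross term gives dissipation in the remaining variable, and Lemma 1 concludes. Since (4) does not involve the translation states, we begin with orientation.

### B. Orientation Observer

**Theorem 1.** *Let $c_1,c_2>0$. Along every solution of (4), either $\varepsilon$ and $\beta$ decay exponentially, or $\eta\to0$. If $\|\beta(0)\|<2c_1$, the first alternative holds for every initial orientation.*

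*Proof.* By (3) and (4),

$$\dot q_e=\tfrac12\,q_e\otimes(0,\omega)-\tfrac12\,(0,\ \omega+\beta+2c_1s\varepsilon)\otimes q_e.$$

Hence

$$\begin{aligned}
\dot\eta&=\tfrac12\beta^\top\varepsilon+c_1s\|\varepsilon\|^2,\\
\dot\varepsilon&=\varepsilon\times(\omega+\tfrac12\beta)-\tfrac12\eta\beta-c_1|\eta|\,\varepsilon,\\
\dot\beta&=c_2\,\eta\,\varepsilon.
\end{aligned} \tag{6}$$

We use the same energy as [1]:

$$V=\|\varepsilon\|^2+\frac{\|\beta\|^2}{2c_2},\qquad \dot V=-2c_1|\eta|\,\|\varepsilon\|^2. \tag{7}$$

Since $\|\varepsilon\|^2=1-\eta^2$, the inequality $V(t)\le V(0)$ gives

$$\|\beta\|^2\le\|\beta(0)\|^2+2c_2\eta^2. \tag{8}$$

Thus $\dot\eta$ is bounded. The function $|\eta|(1-\eta^2)$ is therefore Lipschitz in time, and it is integrable by (7), so it tends to zero. By continuity, $\eta$ tends to $0$, $1$, or $-1$.

Suppose $\eta\to\pm1$. Eventually $s$ is constant and $|\eta|\ge\frac12$. Then $\dot V\le-c_1\|\varepsilon\|^2$, and (6) gives

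$$\begin{aligned}
\tfrac{d}{dt}(s\,\varepsilon^\top\beta)&\le-\tfrac14\|\beta\|^2+(\bar\omega+c_1)\|\varepsilon\|\|\beta\|+c_2\|\varepsilon\|^2\\
&\le-\tfrac18\|\beta\|^2+C\|\varepsilon\|^2.
\end{aligned} \tag{9}$$

Lemma 1 shows that $(\varepsilon,\beta)$ decays exponentially.

Finally, suppose $\eta\to0$ and $\|\beta(0)\|<2c_1$. By (6) and (8),

$$\tfrac{d}{dt}|\eta|=s\dot\eta\ge c_1(1-\eta^2)-\tfrac12\sqrt{\|\beta(0)\|^2+2c_2\eta^2}. \tag{10}$$

The right side tends to $c_1-\frac12\|\beta(0)\|>0$, which contradicts $|\eta|\le1$. ∎

*Remark 1.* When $\|\beta(0)\|<2c_1$, a solution exists despite the discontinuity in (4). Freeze $s$ at its initial value. The resulting equation is smooth in the state and has a solution for all time, because $\hat q\in\mathbb S^3$ and $\|\dot\beta\|\le c_2$. As long as $s\eta\ge0$, the bound (8) holds and gives $s\dot\eta>0$ at any zero of $\eta$. Hence $s\eta>0$ for all $t>0$, and the frozen solution solves (4).

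### C. Translation Observer

**Theorem 2.** *Let $k_1,k_2,k_3>0$ and $\bar\omega<\omega_\star$. Consider a solution of (4) along which $\varepsilon$ and $\beta$ decay exponentially. Then the position, velocity, and accelerometer bias errors of (5) decay exponentially from any initial values.*

*Proof.* The system (5) is linear with continuous coefficients, so its solution exists for all time. We first derive (1) and then estimate its energy.

*Error equation.* Put

$$W=\hat R\hat\Omega\hat R^\top,\quad D=\hat R\dot{\hat\Omega}\hat R^\top,\quad N=2c_1s\,\hat R[\varepsilon]_\times\hat R^\top,\quad u=(R-\hat R)a.$$

The matrices $W$ and $N$ are skew-symmetric, and $\|W\|=\|\omega+\beta\|$ is bounded. Both $N$ and $u$ decay exponentially, the latter because $\|R-\hat R\|=2\|\varepsilon\|$. By (4), $\dot{\hat R}=(W+N)\hat R$, and so

$$\dot W=D+NW-WN. \tag{11}$$

Let $v_e=v-\hat v$ and $\xi=\hat R({}^ab-{}^a\hat b)$. Equations (3) and (5) give

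$$\begin{aligned}
\dot p_e&=v_e-k_3p_e,\\
\dot v_e&=-\xi-(k_2I_3+k_3W)p_e+u,\\
\dot\xi&=(W+N)\xi+\big[k_1I_3+k_2W+k_3(W^2-D)\big]p_e.
\end{aligned}$$

Define $x=(x_1,x_2,x_3)$ by

$$x_1=p_e,\qquad x_2=v_e-k_3x_1,\qquad x_3=-\xi-(k_2I_3+k_3W)x_1-k_3x_2.$$

This triangular change of variables and its inverse are bounded, so it suffices to show that $x$ decays exponentially.

When $x_3$ is differentiated, $D$ cancels by (11). The terms containing $W$ but not $N$ add up to

$$W\big(-\xi-k_2x_1-k_3Wx_1-k_3x_2\big)=Wx_3.$$

Therefore

$$\dot x_1=x_2,\qquad \dot x_2=x_3+u,\qquad \dot x_3=Wx_3-k_1x_1-k_2x_2-k_3x_3+r, \tag{12}$$

where $r=-N\xi-k_3(NW-WN)x_1-k_3u$. This is (1), perturbed by terms with $\|u\|+\|r\|\le Ce^{-\lambda t}(1+\|x\|)$. In the derivative of a quadratic form, they contribute only a term $\Delta$ as in Lemma 1.

*Energy.* Set

$$\alpha=\frac{2k_1k_3}{k_2k_3+k_1},\qquad \theta=\frac{k_2k_3-k_1}{k_2k_3+k_1}.$$

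Then $\theta>0$ because $\omega_\star>0$, and

$$k_3-\alpha=\theta k_3,\qquad \alpha k_2-k_1=\theta k_1,\qquad \alpha\omega_\star=2\theta\sqrt{k_1k_3}. \tag{13}$$

Taking the inner product of (1) with $\ddot p_e+\alpha\dot p_e$ suggests the energy $E$ given by

$$\begin{aligned}
2E&=\|x_3\|^2+2\alpha x_2^\top x_3+(k_2+\alpha k_3)\|x_2\|^2+2k_1x_1^\top x_2+\alpha k_1\|x_1\|^2\\
&=\|x_3+\alpha x_2\|^2+\tfrac{k_1}{\alpha}\|x_2+\alpha x_1\|^2+\theta\big(\tfrac{k_1}{\alpha}+\alpha k_3\big)\|x_2\|^2.
\end{aligned}$$

The second line shows that $E$ is positive definite. Differentiating the first line along (12) and using $x_3^\top Wx_3=0$ yields

$$\dot E=-(\alpha k_2-k_1)\|x_2\|^2-(k_3-\alpha)\|x_3\|^2+\alpha\,x_2^\top Wx_3+\Delta.$$

Since $\beta\to0$, there is $\gamma<1$ with $\|W\|\le\gamma\omega_\star$ for large $t$. By (13) and the inequality $2\sqrt{k_1k_3}\,\|x_2\|\|x_3\|\le k_1\|x_2\|^2+k_3\|x_3\|^2$,

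$$\dot E\le-(1-\gamma)\,\theta\,\big(k_1\|x_2\|^2+k_3\|x_3\|^2\big)+\Delta.$$

The remaining variable $x_1$ is controlled by the cross term

$$\begin{aligned}
\tfrac{d}{dt}(x_1^\top x_3)&=-k_1\|x_1\|^2+x_2^\top x_3+x_1^\top(Wx_3-k_2x_2-k_3x_3)+\Delta\\
&\le-\tfrac{k_1}{2}\|x_1\|^2+C\big(\|x_2\|^2+\|x_3\|^2\big)+\Delta.
\end{aligned}$$

Lemma 1, with $y=(x_2,x_3)$ and $w=x_1$, completes the proof. ∎

The main result now follows.

**Corollary 1.** *Assume the setting of Section II, with positive gains satisfying (2). Then the orientation, position, velocity, and both bias estimates of (4)–(5) converge exponentially to the true values. The initial orientation, position, velocity, and accelerometer bias errors are arbitrary.*

*Proof.* Theorem 1 supplies the hypothesis of Theorem 2. ∎

*Remark 2.* If (5) is run with the true $R$ and $\omega$, then $u=r=0$. For $\bar\omega<\omega_\star$ and small $\mu>0$, the positive definite form $F=E+\mu x_1^\top x_3$ then satisfies $\dot F\le-\kappa F$ for all $t\ge0$, with $\kappa>0$ independent of the initial error. The contraction property asserted in [1, Theorem 3] thus holds under the rate bound, with $F$ as the metric.

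## IV. SHARPNESS RESULTS

Two exact solutions show that neither inequality in (2) can be relaxed, even to allow equality.

**Proposition 1.** *For any positive gains, there is a motion with constant angular rate $|\omega_\star|$ and a solution of (4)–(5) whose orientation and gyroscope bias estimates are exact but whose position error does not tend to zero.*

*Proof.* Take $R(0)=I_3$, $a=0$, $\omega=(0,0,\omega_\star)$, $\hat q\equiv q$, and $\beta\equiv0$. Then $u=r=0$ and $W=[\omega]_\times$, so the translation error dynamics are equivalent to (1). Identify the plane perpendicular to the third axis with $\mathbb C$, on which $W$ acts as multiplication by $i\omega_\star$. Let $\nu=\sqrt{k_1/k_3}$. Substituting $p_e=e^{-i\nu t}$ into the left side of (1) gives $p_e$ times

$$(k_1-k_3\nu^2)+i\nu\,(\nu^2+\omega_\star\nu-k_2)=0.$$

Thus the position error can travel around a circle forever. ∎

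The radial term vanishes when $\hat q\equiv q$, so this example contradicts Theorems 3 and 4 of [1] exactly as printed. The gap lies in the return from canonical coordinates. In the notation of [1], the observer in its equation (10) corresponds to the gain $\Upsilon^{-1}(K_o-\sigma)$, whereas the gain used is $\Upsilon^{-1}K_o$.

**Proposition 2.** *For any $c_1,c_2>0$, the observer (4) has a solution with $\omega=0$ and $\|\beta(0)\|=2c_1$ whose orientation error remains a half turn.*

*Proof.* For a unit vector $n$, the point $(\eta,\varepsilon,\beta)=(0,n,-2c_1n)$ is an equilibrium of (6). ∎

The conditions (2) are nevertheless easy to meet. The gains $(k_1,k_2,k_3)=(\ell^3,3\ell^2,3\ell)$ give $\omega_\star=8\ell/\sqrt3$, so large $\ell$ and $c_1$ accommodate any prescribed bounds on $\omega$ and $\beta(0)$. The simulation in [1] uses $\ell=4$ and $c_1=20$. Its thresholds are $32/\sqrt3\approx18.5$ rad/s for the angular rate and $40$ rad/s for the bias error. It has $\bar\omega\le\sqrt6$ rad/s and $\|\beta(0)\|<0.12$ rad/s, well inside both.

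## V. DISCUSSION

Under (2), convergence of the hierarchical observer follows from the two energies $V$ and $E$, each completed by a single cross term. The reduction to (1) replaces the observability and contraction arguments of [1]. It also explains why no bound on angular acceleration is needed, and it identifies the exact angular rate at which the guarantee is lost. Nonscalar diagonal gains, measurement noise, and intermittent pose measurements are not covered here.

## APPENDIX

### A. Quaternions

Quaternions are written as pairs of a scalar and a vector, with

$$(a_0,a)\otimes(b_0,b)=(a_0b_0-a^\top b,\ a_0b+b_0a+a\times b),\qquad (a_0,a)^*=(a_0,-a).$$

For unit $q$, the rotation $R(q)=R(-q)$ is defined by $(0,R(q)y)=q\otimes(0,y)\otimes q^*$. The kinematics in (3) give $\dot R=R[\omega]_\times$. If $\hat R^\top R=R(q_e)$ has rotation angle $\phi$, then $\|R-\hat R\|=2|\sin(\phi/2)|=2\|\varepsilon\|$.

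### B. The Observer Without Projection

We now retain the term $c_1(1-|\eta|)\hat q$ in $\dot{\hat q}$, as printed in [1]. We keep $q_e=\hat q^*\otimes q$ and $\|\hat q(0)\|=1$, and we set $\hat R=R(\hat q/\|\hat q\|)$. The derivation of (6) did not use the unit norm, so the only change is an extra term $c_1(1-|\eta|)q_e$ in $\dot q_e$. Writing $\varrho=\|\hat q\|=\|q_e\|$, we obtain

$$\begin{aligned}
\tfrac{d}{dt}|\eta|&=\tfrac12s\beta^\top\varepsilon+c_1\|\varepsilon\|^2+c_1|\eta|(1-|\eta|),\\
\dot\varrho&=c_1(1-|\eta|)\varrho,\\
\dot V&=2c_1(1-2|\eta|)\|\varepsilon\|^2.
\end{aligned} \tag{14}$$

**Proposition 3.** *For the observer without projection, Corollary 1 holds with the first inequality in (2) replaced by $\|\beta(0)\|^2+5c_2\le c_1^2$. Moreover, $\|\hat q\|\to1$ exponentially.*

*Proof.* Since $\dot\varrho\ge c_1(1-\varrho)\varrho$, we have $\varrho\ge1$. Let $[0,T)$ be the maximal interval on which $\|\beta\|<c_1$. On this interval, $|\eta|\le\frac35$ implies $\|\varepsilon\|\ge\frac45$ and hence

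$$\tfrac{d}{dt}|\eta|\ge c_1\|\varepsilon\|^2-\tfrac12c_1\|\varepsilon\|\ge\tfrac38c_1\|\varepsilon\|^2. \tag{15}$$

So $|\eta|$ increases until it is at least $\frac35$ and does not fall below that value afterwards. The energy $V$ grows only while $|\eta|<\frac12$. By (14) and (15), its total growth is at most

$$\tfrac{16}{3}\int_0^{1/2}(1-2y)\,dy=\tfrac43.$$

Thus $\|\beta\|^2\le\|\beta(0)\|^2+\frac{14}{3}c_2<c_1^2$ on $[0,T)$, which forces $T=\infty$. Existence of a solution follows as in Remark 1, using (15) and $\dot\varrho\le c_1\varrho$.

By (15), eventually $|\eta|\ge\frac35$, and then $\dot V\le-\frac25c_1\|\varepsilon\|^2$. Since $V$ is bounded, the first line of (14) shows that $\eta$ is bounded. The extra term in $\dot\varepsilon$ is therefore $O(\|\varepsilon\|)$, and the final bound in (9) remains valid. By Lemma 1, $(\varepsilon,\beta)$ decays exponentially. So does $\varrho-1$, because

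$$\dot\varrho=c_1\varrho(1-\varrho)+c_1\varrho(\varrho-|\eta|)\le-c_1(\varrho-1)+c_1\|\varepsilon\|^2.$$

Finally, $\dot{\hat R}=(W+N)\hat R$ still holds and $\|R-\hat R\|=2\|\varepsilon\|/\varrho$. The proof of Theorem 2 therefore applies unchanged. ∎

For the gains $c_1=20$, $c_2=60$ of [1], this condition reads $\|\beta(0)\|\le10$ rad/s. We do not claim that it is sharp, but some restriction is again necessary.

**Proposition 4.** *For any $c_1,c_2>0$, there are a bounded smooth $\omega$ and a solution of the observer without projection, with $\|\hat q(0)\|=1$, whose orientation error does not tend to zero.*

*Proof.* Let $\langle\cdot\rangle$ denote the mean over a period. Choose a smooth periodic $\eta$ with values in $(0,2)$ and mean $1$, so close to a square wave with values $0$ and $2$ that $\langle2\eta^3-\eta^2\rangle>5$. The positive solutions of $\dot\varrho=c_1(1-\eta)\varrho$ are periodic and satisfy $\langle\eta\varrho^2\rangle=\langle\varrho^2\rangle$. Select the one with $\langle\varrho^2\rangle=\langle2\eta^3-\eta^2\rangle$. If the period is short enough, $\varrho$ is nearly constant, so $\varrho>2>\eta$. Define

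$$m=\sqrt{\varrho^2-\eta^2},\qquad h=2\dot\eta-2c_1(m^2+\eta-\eta^2).$$

These choices give $\langle\eta h\rangle=0$.

To obtain a unit initial quaternion, pick a time at which $\eta<1$. Modify $\eta$ smoothly before that time so that it stays in a compact subinterval of $(0,1)$. Going backward, $\varrho$ then decreases to $1$ at some instant, which we take as $t=0$. We still have $m>0$ for all $t\ge0$.

In a fixed plane, solve $\dot\beta=c_2\eta\varepsilon$, where $\varepsilon$ is the vector counterclockwise from $\beta$ with $\|\varepsilon\|=m$ and $\beta^\top\varepsilon=h$. Then

$$\|\beta\|^2=\|\beta(0)\|^2+2c_2\int_0^t\eta h,$$

and the integral is bounded. For large $\|\beta(0)\|$, we therefore have $|h|\le\frac12m\|\beta\|$ for all time. Hence $\varepsilon$ is well defined and smooth, with bounded derivative.

By construction, the first two equations of (14) hold. Since $\|\varepsilon\|^2=\varrho^2-\eta^2$, the component of the $\dot\varepsilon$ equation along $\varepsilon$ holds too. Its other components can be met by a bounded smooth $\omega$, because $\varepsilon\times\omega$ ranges over $\varepsilon^\perp$ and $m$ is bounded away from zero. Integrate (3) and put $\hat q=q\otimes q_e^*$. This gives a solution for which $\|R-\hat R\|=2m/\varrho$ is bounded away from zero. ∎
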